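# Universality of Bonferroni predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that Bonferroni predictors can compete with every transductive confidence predictor that is valid under exchangeability, for test sequences of any length $k$. Given such a predictor at significance level $\epsilon$, we construct a randomized Bonferroni predictor at the Šidák level that uses $k-1$ more training observations. Under every exchangeable distribution, the expected total size of its sets is at most $1/(1-\sqrt{2\epsilon})$ times that of the given predictor's sets for individual labels. This holds even if the given predictor is told all the other test labels. We find the best factor exactly for all $k$ and $\epsilon$, and show that neither the level nor the number $k-1$ can be reduced. With $O(k)$ more observations, Bonferroni predictors also nearly match the number of multiple predictions.

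## 1 Introduction

There are two natural ways of producing a prediction region for the labels of $k$ test objects. A transductive conformal predictor (TCP) tests each complete sequence of labels, and so needs exponentially many tests. A Bonferroni predictor (BP) treats each object separately at level $\epsilon/k$ and outputs the product of the $k$ sets.

Both were introduced by Vovk [17]. He found that they make almost the same number of multiple predictions, and recommended BPs. He called the recommendation preliminary, since the experimental comparison covered only $k=2$, and he proposed comparing the two under other criteria of efficiency. Later work has mostly argued against BPs, because their regions can contain many more label sequences than necessary [2, 5].

The goal of this paper is to determine how much a BP can lose to an arbitrary valid transductive predictor $\Gamma$. The answer depends on the criterion, and in each case it is uniform in $k$, the label space, and the data distribution.

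- For the sets of plausible values of individual labels, the loss is an explicit factor $c_k(\epsilon)$, whose supremum over $k$ is $1+\sqrt{\epsilon/2}+O(\epsilon^{2/3})$ (Theorems 1 and 2).
- For multiple predictions, a BP at level about $2\epsilon$ loses a factor of at most about 3 when $\epsilon$ is small (Theorem 3). The factor can be brought arbitrarily close to 1 while the actual error probability increases only slightly (Theorem 4).
- For the number of label sequences, the expected binary logarithm of the size of the BP's region is at most $c_k(\epsilon)$ times the expected number of false sequences in $\Gamma$. This exponential gap is attained (Corollary 2 and Section 4).

Section 2 gives the definitions. Section 3 proves universality, and Section 4 shows that the result cannot be improved. Section 5 treats multiple predictions, and Section 6 removes the exponential cost. Section 7 relates the results to the literature, and Section 8 concludes. Appendix A studies the constant $c_k(\epsilon)$.

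"Universality" is used here for domination in expectation, up to a stated loss. The BP is built from $\Gamma$ alone, without knowledge of the data distribution. Its nonconformity measure will usually differ from any used inside $\Gamma$.

## 2 Predictors and Their Sections

Observations $z=(x,y)$ belong to a product $\mathbf Z=\mathbf X\times\mathbf Y$ of measurable spaces. Fix $l\ge0$ and $k\ge1$, and set $n:=l+k$.

An *$(l,k)$-predictor* maps $l$ training observations, $k$ test objects, and possibly random numbers to a region $\Gamma\subseteq\mathbf Y^k$. Membership in the region is assumed to be jointly measurable. The predictor *errs* if the true label sequence is not in $\Gamma$, and the prediction is *multiple* if $|\Gamma|>1$. The predictor is *$\epsilon$-valid* if it errs with probability at most $\epsilon$ under every exchangeable distribution on $\mathbf Z^n$. Every TCP at level $\epsilon$, smoothed or not, is $\epsilon$-valid.

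If the true test labels are $y'_1,\dots,y'_k$, the $j$th *section* of the region is
$$
\Gamma_{|j}:=\{\upsilon\in\mathbf Y\mid (y'_1,\dots,y'_{j-1},\upsilon,y'_{j+1},\dots,y'_k)\in\Gamma\}.
$$
This is what $\Gamma$ says about the $j$th label to someone who knows the other labels. It is contained in the projection $\mathrm{pr}_j\Gamma$, which is what $\Gamma$ says to someone who does not.

Let $C$ be a $\beta$-valid $(N,1)$-predictor that depends on its training sequence only through the bag (multiset) $T$ of its elements. We call
$$
C(T,x_{N+1})\times\dots\times C(T,x_{N+k})
$$
a *BP at level $k\beta$*. The $k$ factors may use independent or shared random numbers. By the union bound, a BP is valid at its level. For deterministic $C$, the universality of conformal prediction [11, 15] shows that this product contains the region of a BP in the sense of [17]. So the definition only adds randomization, and Corollary 1 shows how to do without it.

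In all comparisons the data $z_1,\dots,z_{N+k}$ are exchangeable and $N\ge l$. We write $T$ for the bag of the first $N$ observations and $C_j:=C(T,x_{N+j})$. The predictor $\Gamma$ is applied to $z_1,\dots,z_l$ and the same test objects. Our upper bounds under exchangeability are linear in the distribution. When conditioning on bags we may therefore assume that the data are a random permutation of a fixed sequence, whose elements are told apart by their indices.

### Draws

Let $B$ be a bag with $M\ge n$ elements, indexed by $1,\dots,M$. A *draw* from $B$ is the following experiment.

- Choose a sequence of $n$ distinct indices uniformly at random.
- Run $\Gamma$, using the first $l$ chosen observations for training and the last $k$ for testing.

Let $S$ be the set of the $k$ test indices. The chosen observations are exchangeable, so an $\epsilon$-valid $\Gamma$ errs in a draw with probability at most $\epsilon$, whatever the bag.

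For $|T|\ge n-1$, a *draw from $T$ around $z$* is a draw from the bag $T+z$ conditioned on the index of $z$ being in $S$. Thus $z$ occupies a random test position, and the other $n-1$ positions are filled from $T$. Define
$$
a(T,z):=\mathbb P(\Gamma\text{ does not err in a draw from $T$ around }z),\qquad e(T,z):=1-a(T,z).
$$
The region produced in a draw around $(x,\upsilon)$ does not depend on $\upsilon$. The number $a(T,(x,\upsilon))$ is the probability that $\upsilon$ lies in the section at the position of $x$.

## 3 Universality

For $\epsilon\in(0,1)$ let
$$
\alpha:=1-(1-\epsilon)^{1/k},\qquad \epsilon^*:=k\alpha\in[\epsilon,-\ln(1-\epsilon)].
$$
Thus $\alpha$ is Šidák's [13] version of $\epsilon/k$. Let $J_p$ be binomial with parameters $k$ and $p$, and set
$$
H(p):=\sum_{s=1}^k\bigl(\mathbb P(J_p\ge s)-\epsilon\bigr)^+,\qquad
c=c_k(\epsilon):=\sup_{\alpha<p\le1}\frac{k(p-\alpha)}{H(p)},\qquad
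\delta:=1-\frac1c. \tag{1}
$$
The following lemma is proved in Appendix A.

**Lemma 1.**

(a) *We have*
$$
H(p)=\max_{s=0,1,\dots}\bigl(\mathbb E\min(J_p,s)-s\epsilon\bigr)=\min_g\mathbb E(gJ_p),
$$
*where $g$ ranges over $[0,1]$-valued random variables, defined jointly with $J_p$, such that $\mathbb Eg\ge1-\epsilon$. The minimum is attained by the indicator that $J_p$ is outside its upper $\epsilon$-tail, with ties broken at random.*

(b) *$\epsilon^*/\epsilon\le c<\infty$ and $\delta\le\sqrt{2\epsilon}$. In particular, $c\le1/(1-\sqrt{2\epsilon})$ for $\epsilon<1/2$.*

(c) *$\sup_kc_k(\epsilon)=1+\sqrt{\epsilon/2}+O(\epsilon^{2/3})$ as $\epsilon\to0$.*

Always $c_1(\epsilon)=1$. At $\epsilon=5\%$ we have $\epsilon^*<5.13\%$, and (1) gives about $1.14$ for $k=2$ and about $1.22$ for large $k$.

The average of $e$ over a bag can be as large as $\epsilon$, which is about $k$ times what a BP can afford. The next lemma gains this factor of $k$: few observations can make a rare event likely just by being in the test sequence.

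**Lemma 2.** *Let $F$ be an event of probability at most $\epsilon$ in a draw from a bag of size $M$, and let $f_i:=\mathbb P(F\mid i\in S)$. Then*
$$
\frac1M\sum_{i=1}^M\bigl(1-c(1-f_i)\bigr)^+\le\alpha, \tag{2}
$$
*and consequently*
$$
\frac kM\sum_{i=1}^M(f_i-\delta)^+\le\epsilon. \tag{3}
$$

*Proof.* Let $I:=\{i\mid c(1-f_i)<1\}$ and $p:=|I|/M$. If $p\le\alpha$, then (2) is obvious, so suppose $p>\alpha$.

Hoeffding's comparison theorem ([6], Theorem 4) says that a continuous convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement. Hence $\mathbb E\min(|S\cap I|,s)\ge\mathbb E\min(J_p,s)$. For every integer $s\ge0$,
$$
\frac kM\sum_{i\in I}(1-f_i)=\mathbb E\bigl(\mathbf 1_{F^c}|S\cap I|\bigr)
\ge\mathbb E\min(|S\cap I|,s)-s\,\mathbb P(F)
\ge\mathbb E\min(J_p,s)-s\epsilon.
$$
By Lemma 1(a), the first expression is at least $H(p)\ge k(p-\alpha)/c$. So the left-hand side of (2) is
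$$
p-\frac cM\sum_{i\in I}(1-f_i)\le p-(p-\alpha)=\alpha.
$$
Finally, (3) follows from $1-c(1-f_i)=c(f_i-\delta)$ and $k\alpha/c\le\epsilon$. □

The BP *derived from* $\Gamma$ treats each test object $x$ as follows.

- Compute $a(T,(x,\upsilon))$ for each label $\upsilon$.
- Generate a new random number $U$, uniform on $[0,1]$.
- Output $C(T,x):=\{\upsilon\mid c\,a(T,(x,\upsilon))>U\}$.

The size of a set $A\subseteq\mathbf Y$ predicted for an observation $z$ will be measured by
$$
\|A\|_z:=\int_Aw(z,\upsilon)\,\nu(\mathrm d\upsilon),
$$
where $\nu$ is any $\sigma$-finite measure and $w\ge0$ is any measurable weight. Examples are the number of labels, the number of false labels (cf. [18]), Lebesgue measure in regression, and any of these restricted to a subpopulation.

**Theorem 1.** *Let $\Gamma$ be an $\epsilon$-valid $(l,k)$-predictor and let $N\ge l+k-1$. The derived predictor is a BP at level $\epsilon^*$, and for IID data it errs with probability at most $\epsilon$. For every exchangeable distribution and all $\nu$ and $w$,*
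$$
\mathbb E\sum_{j=1}^k\|C_j\|_{z_{N+j}}\le c_k(\epsilon)\;\mathbb E\sum_{j=1}^k\|\Gamma_{|j}\|_{z_{N+j}}. \tag{4}
$$

*Proof.* Condition on the bag $B=T+z_{N+j}$, and let $F$ be the event that $\Gamma$ errs in a draw from $B$. The test observation is a uniformly random element $i$ of $B$. Its label is omitted with probability $(1-c(1-f_i))^+$. By (2), $C$ is $\alpha$-valid.

For IID data, the $k$ errors are independent given $T$. They have a common probability $\beta(T)$ with $\mathbb E\beta(T)\le\alpha$. By Jensen's inequality, the probability of no error is
$$
\mathbb E(1-\beta(T))^k\ge(1-\alpha)^k=1-\epsilon.
$$

A label $\upsilon$ is included in $C_j$ with probability at most $c\,a(T,(x_{N+j},\upsilon))$. By Tonelli's theorem, $\mathbb E\|C_j\|_{z_{N+j}}$ is at most $c$ times the expected size of the section at the position of $z_{N+j}$ in a draw from $T$ around $z_{N+j}$. This position is uniform among the $k$ test positions. Given the position, the $n$ observations in the draw have the same joint distribution as $z_1,\dots,z_l,z_{N+1},\dots,z_{N+k}$, by exchangeability. Therefore
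$$
\mathbb E\|C_j\|_{z_{N+j}}\le\frac ck\sum_{i=1}^k\mathbb E\|\Gamma_{|i}\|_{z_{N+i}}.
$$
It remains to sum over $j$. □

**Remark.** In the online mode with batches of length $k$, the extra observations amount to a delay of one trial. The BP's expected total size over trials $2,\dots,\tau$ is at most $c$ times that of the sections of $\Gamma$ over trials $1,\dots,\tau-1$.

Randomization can be removed at the price of constant factors.

**Corollary 1.** *Let $\theta\in(\delta,1)$. The deterministic BP of [17], with nonconformity measure $e$ and level $\epsilon/(\theta-\delta)$, includes a label $\upsilon$ for $x$ only if $a(T,(x,\upsilon))>1-\theta$. It satisfies (4) with $1/(1-\theta)$ in place of $c$.*

*Proof.* The nonconformity scores in the bag $T+(x,\upsilon)$ are the numbers $f_i$ for the event that $\Gamma$ errs. By (3), the fraction of them that reach $\theta$ is at most $\epsilon/(k(\theta-\delta))$. If the test score reaches $\theta$, its p-value is at most this fraction, and $\upsilon$ is excluded. So the indicator of inclusion is at most $a/(1-\theta)$, and the proof of (4) applies. □

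Theorem 1 also bounds the whole region.

**Corollary 2.** *Let $\mathbf Y$ be finite. The derived BP satisfies*
$$
\mathbb E\log_2\max\bigl(|C_1\times\dots\times C_k|,1\bigr)\le c_k(\epsilon)\,\mathbb E\bigl|\Gamma\setminus\{(y_{N+1},\dots,y_{N+k})\}\bigr|.
$$

*Proof.* If $C_j$ contains $d_j$ false labels, then $|C_j|\le1+d_j\le2^{d_j}$. The false labels in the $k$ sections correspond to distinct false sequences in $\Gamma$. Apply (4) to the number of false labels. □

## 4 Optimality

Theorem 1 involves a factor, a level, and a number of training observations. All three are best possible, even if sections are replaced by the larger projections. Say that a BP *loses the factor $c'$* to $\Gamma$ if
$$
\mathbb E\sum_j|C_j|>c'\,\mathbb E\sum_j|\mathrm{pr}_j\Gamma|.
$$

**Theorem 2.** *Fix $k$, $\epsilon$, $\beta\in[0,1)$, and $c'>0$. In each of the following cases there are finite spaces $\mathbf X$ and $\mathbf Y$, a number $l$, an $\epsilon$-valid $(l,k)$-predictor $\Gamma$, and an exchangeable distribution under which every BP at level $k\beta$ loses the factor $c'$:*

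(a) *$\beta=\alpha$ and $c'<c_k(\epsilon)$, with $N$ unrestricted;*

(b) *$\beta<\alpha$ and $c'$ is arbitrary, with $N$ unrestricted;*

(c) *$\beta$ and $c'$ are arbitrary, $k\ge2$, and $N\le l+k-2$.*

*In (a) and (b), $\Gamma$ is a smoothed TCP and the data are IID.*

*Proof.* For (a) and (b), let $\mathbf X=\{0,1\}$ and $\mathbf Y=\{1,\dots,L\}$. With probability $p$ the object is $1$ and its label is uniform. Otherwise the observation is $(0,1)$.

Call the observations $(0,\upsilon)$ with $\upsilon\ne1$ *forbidden*. The transductive nonconformity score of a test sequence is $k+1$ if it contains a forbidden observation, and otherwise it is the number of its objects equal to $1$. Let $\Gamma$ be the corresponding smoothed TCP, with one smoothing variable shared by all label sequences.

The training sequence contains no forbidden observations. A label sequence that creates one therefore has p-value at most $k^2/n$, and is rejected when $l$ is large. All other label sequences have the same p-value. Let $g$ be the indicator that this p-value exceeds $\epsilon$, and let $J_p$ be the number of test objects equal to $1$. Then
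$$
\mathbb E\sum_j|\mathrm{pr}_j\Gamma|\le k+L\,\mathbb E(gJ_p).
$$
As $l\to\infty$, the permutation distribution of the score converges almost surely to the binomial distribution with parameters $k$ and $p$. So $g$ converges almost surely to the minimizer in Lemma 1(a), and $\mathbb E(gJ_p)\to H(p)$. Neither $g$ nor $J_p$ depends on $L$.

For any BP at level $k\beta$, on the other hand,
$$
\mathbb E|C_j|\ge L\,\mathbb P(x_{N+j}=1,\ y_{N+j}\in C_j)\ge L(p-\beta).
$$
Taking $l$ and $L$ large, it suffices to find $p$ with $k(p-\beta)>c'H(p)$. In case (a) such a $p$ exists by (1). In case (b) take $p=\alpha$, for which $H(p)=0$.

For (c) we use Shamir's secret sharing [12]. Choose $l$ so that $k/n\le\epsilon$, and let $\mathbb F$ be a field with $q$ elements. Draw $\pi_0,\dots,\pi_{n-1}$ independently and uniformly from $\mathbb F^n$, and write $\pi_{n-1}=(s_0,\dots,s_{n-1})$. The observations are
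$$
x=\Bigl(t,\ \sum_{i<n}\pi_it^i\Bigr),\qquad y=\sum_{i<n}s_it^i,
$$
with a new uniform $t\in\mathbb F$ for each observation.

Any $n$ objects with distinct values of $t$ determine $\pi_{n-1}$ by interpolation, and hence a guess for each of their labels. Let $\Gamma$ output the single guessed test sequence if the values of $t$ are distinct and all training labels agree with their guesses. Otherwise it outputs $\mathbf Y^k$.

For arbitrary data the guesses do not depend on the order of the $n$ objects. An error requires that some guesses are wrong and that all the wrong ones fall in the test sequence. This has probability at most $k/n$ under a random permutation, so $\Gamma$ is $\epsilon$-valid. Under our distribution the values of $t$ fail to be distinct with probability at most $n^2/q$, and so
$$
\mathbb E\sum_j|\mathrm{pr}_j\Gamma|\le k(1+n^2).
$$

Each $C_j$ sees at most $n-1$ objects. These are independent of $\pi_{n-1}$, since the other $n-1$ coefficients make the values at any $n-1$ distinct points uniform. If the test value of $t$ is new, the test label is therefore uniform given these objects and the training labels. Hence
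$$
1-\beta\le\mathbb P(y_{N+j}\in C_j)\le\frac{n+\mathbb E|C_j|}{q}.
$$
Let $q\to\infty$. □

**Remark.** Corollary 2 is tight up to a factor $1+O(\sqrt\epsilon)$. Let there be only one possible object, let $\epsilon\le1/4$, and let the labels be IID in $\{0,1\}$ with $\mathbb P(y=1)=p:=\sqrt\epsilon/k$. Take the TCP whose score is the number of ones. Since $\mathbb P(J_p\ge2)\le\epsilon/2$, it rejects all sequences with two or more ones with probability tending to 1 as $l\to\infty$. Its expected number of false sequences is thus at most $k+\epsilon+o(1)$. Any BP at level $\epsilon^*$ has $\mathbb P(|C_j|<2)\le\alpha/p$, and its region is empty with probability at most $\epsilon^*$. So the left-hand side in Corollary 2 is at least $k(1-\epsilon^*/\sqrt\epsilon-\epsilon^*)$.

## 5 Multiple Predictions

We now turn to the criterion used in [17]. In this section $\mathbf Y$ is finite, $\Gamma$ is an $\epsilon$-valid $(l,k)$-predictor, and
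$$
m:=\mathbb P(|\Gamma|>1).
$$
The number $m$ depends on the data distribution and is not known to the BP.

Theorem 1 does not settle this case. The predictor $\Gamma$ may be uncertain about all $k$ labels on the same rare occasions. A BP that imitates it label by label could then be multiple $k$ times as often. We use $O(k)$ further observations to prevent this.

Let $\mu(T)$ be the probability that $\Gamma$ is multiple in a draw from $T$. Let $u(T,x)$ be the same probability for a draw from $T$ around an observation with object $x$. Set
$$
D(T,x):=u(T,x)-\mu(T).
$$
For any bag $T$ formed by a fixed set of at least $n$ of the exchangeable observations, $\mathbb E\mu(T)=m$.

**Lemma 3.** *Consider a draw from a bag of size $M=n+r$, where $r\ge1$, and let $O$ be the set of the $r$ unused indices. For an event $F$ of probability $\mu$, put $f_i:=\mathbb P(F\mid i\in S)$, $o_i:=\mathbb P(F\mid i\in O)$, and $V:=\mu(1-\mu)$. Then*
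$$
\frac1M\sum_i(f_i-\mu)^2\le\frac Vk,\qquad
\frac1M\sum_i(o_i-\mu)^2\le\frac{Vn}{r(M-1)},\qquad
\frac1M\sum_i(f_i-o_i)^2\le\frac{VM}{M-1}\Bigl(\frac1k+\frac1r\Bigr). \tag{5}
$$
*Consequently, let $T$ consist of $s\ge n+k+1$ of the exchangeable observations, and let $z=(x,y)$ be another one. Then*
$$
\mathbb E\bigl(\mu(T)-\mu(T+z)\bigr)^2\le\frac m{s+1-n}, \tag{6}
$$
$$
k\,\mathbb ED(T,x)^2\le2\bigl(m-\mathbb E\mu(T)^2\bigr). \tag{7}
$$

*Proof.* Let $\xi_1,\dots,\xi_M$ be exchangeable random variables with sum $0$ and common variance $\sigma^2$. The largest eigenvalue of their covariance matrix is $\sigma^2M/(M-1)$. For $b_i:=\mathbb E(\mathbf 1_F\xi_i)$, the Cauchy–Schwarz inequality gives
$$
\sum_ib_i^2=\operatorname{Cov}\Bigl(\mathbf 1_F,\sum_ib_i\xi_i\Bigr)\le\Bigl(\frac{V\sigma^2M}{M-1}\sum_ib_i^2\Bigr)^{1/2}.
$$
Thus $\frac1M\sum_ib_i^2\le V\sigma^2/(M-1)$. Apply this to $\frac Mk\mathbf 1_{i\in S}-1$, to $\frac Mr\mathbf 1_{i\in O}-1$, and to their difference. The variances are $(M-k)/k$, $n/r$, and $M(1/k+1/r)$, which gives (5).

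Now take the bag $B=T+z$, so that $M=s+1$ and $r=s+1-n$. Let $F$ be the event that $\Gamma$ is multiple. Given $B$, the index $i$ of $z$ is uniform, and $f_i=u(T,x)$ and $o_i=\mu(T)$. The second inequality in (5) gives (6).

Put $\bar V:=m-\mathbb E\mu(B)^2$. Since $\mathbb E(\mu(T)\mid B)=\mu(B)$, the same inequality gives
$$
m-\mathbb E\mu(T)^2\ge\bar V\Bigl(1-\frac n{rs}\Bigr)=\bar V\,\frac{(r-1)(s+1)}{rs}.
$$
The third inequality in (5) gives
$$
k\,\mathbb ED(T,x)^2\le\bar V\,\frac{(r+k)(s+1)}{rs}.
$$
Since $r+k\le2(r-1)$, we obtain (7). □

The next lemma builds a set predictor that is multiple only when $u$ is large and omits a label only when $e$ is large.

**Lemma 4.** *Let $0<\gamma<1-2\delta$ and $K_\gamma:=1/(1-\gamma-2\delta)$. There is a randomized rule that, given $T$ and $x$, outputs $\mathbf Y$ with probability*
$$
b:=\min\bigl(1,K_\gamma(u(T,x)-\gamma)^+\bigr)
$$
*and otherwise outputs at most one label. It omits each label $\upsilon$ with probability at most $K_\gamma\bigl(e(T,(x,\upsilon))-\delta\bigr)^+$.*

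We call this the *$\gamma$-rule*, and say that it *abstains* when it takes the first option.

*Proof.* Abbreviate $u:=u(T,x)$, $e_\upsilon:=e(T,(x,\upsilon))$, and $K:=K_\gamma$. Output $\mathbf Y$ with probability $b$, output $\{\upsilon\}$ with probability
$$
\rho_\upsilon:=\bigl(1-b-K(e_\upsilon-\delta)^+\bigr)^+,
$$
and otherwise output the empty set. The bound on omissions is then immediate. We only need to check that $\sum_\upsilon\rho_\upsilon\le1-b$.

Let $Q:=\{\upsilon\mid\rho_\upsilon>0\}$ and $q:=|Q|$. The case $q\le1$ is clear. If $q\ge2$, then $b<1$, and so
$$
K(1-u-2\delta)=1-K(u-\gamma)\ge1-b.
$$
A section of a region that is not multiple omits at least $q-1$ elements of $Q$. Hence $\sum_{\upsilon\in Q}e_\upsilon\ge(q-1)(1-u)$. Using $q\le2(q-1)$, we get
$$
K\sum_{\upsilon\in Q}(e_\upsilon-\delta)\ge(q-1)K(1-u-2\delta)\ge(q-1)(1-b).
$$
Therefore $\sum_\upsilon\rho_\upsilon\le q(1-b)-(q-1)(1-b)=1-b$. □

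**Theorem 3.** *Suppose $\delta<1/2$ (for example, $\epsilon<1/8$) and $N\ge l+2k+1$. There is a BP at level $2\epsilon/(1-2\delta)$ that, under every exchangeable distribution, is multiple with probability at most $3m/(1-2\delta)^2$.*

*Proof.* Use the $\gamma$-rule with $\gamma:=(1-2\delta)/2$, so that $K_\gamma=1/\gamma$. The level follows from Lemma 4 and (3).

Write $u_j:=u(T,x_{N+j})$. The inequality $(\mu+D)^2\le3\mu^2+\frac32D^2$ and (7) give
$$
\mathbb E\max_ju_j^2\le3\,\mathbb E\mu(T)^2+\tfrac32k\,\mathbb ED(T,x_{N+1})^2\le3m. \tag{8}
$$
Decide all $k$ abstentions by comparing their probabilities $b_j$ with one shared uniform random number. The BP is then multiple with probability at most $\mathbb E\max_jb_j$. It remains to note that
$$
b_j\le\frac{(u_j-\gamma)^+}{\gamma}\le\frac{u_j^2}{4\gamma^2}. \qquad\square
$$

**Remark.** For $\theta<1/2$ and $N\ge l+2k+1$, the deterministic BP of Corollary 1 is multiple with probability at most $3m/(1-2\theta)^2$. Indeed, if two labels have $a>1-\theta$, both lie in the section with probability above $1-2\theta$. So $u>1-2\theta$, and (8) applies.

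In the experiments of [17], the BP and the TCP had almost identical counts of errors and of multiple predictions. The next theorem shows that, at small significance levels, some BP is nearly as good as any given TCP on both counts.

**Theorem 4.** *For every $\eta>0$ there is an integer $\Lambda$, depending only on $\eta$, with the following property. Let $\Gamma$ be an $\epsilon$-valid $(l,k)$-predictor with $\epsilon\le1/\Lambda$, and let $N\ge l+\Lambda k$. There is a BP at level $\Lambda\epsilon$ such that, under every exchangeable distribution,*
$$
\mathbb P(\text{the BP is multiple})\le(1+\eta)m,\qquad
\mathbb P(\text{the BP errs})\le(1+\eta)\epsilon+\eta m.
$$

*Proof.* Fix $t\in(0,10^{-3}]$ and an integer $R\ge1$, to be chosen later. Set $N_i:=n+ik$. Suppose $N\ge N_{2R+1}$ and $\epsilon\le t^2/32$, so that $\delta\le t/4$. The BP is defined as follows.

- Choose $i$ uniformly from $\{R+1,\dots,2R\}$, and then a uniformly random sub-bag of size $N_i$ of the training bag. In this proof $T$ denotes this sub-bag. It is shared by all test objects.
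- If $\mu(T)\le t$, apply the $\gamma$-rule with $\gamma=2\sqrt t+3t$ to each test object. Otherwise apply it with $\gamma=1-t$.

In the first case $K_\gamma\le K':=1/(1-2\sqrt t-4t)$, and in both cases $K_\gamma\le2/t$. Given $i$, the elements of $T$ in random order, followed by the test observations, are exchangeable.

*Errors.* By Lemma 4 and (3), this is a BP at level $2\epsilon/t$. For a finer bound, let $z$ be a test observation, $B:=T+z$, and $e:=e(T,z)$. If $\mu(T)>t$, then either $\mu(B)>t/2$ or $\mu(T)-\mu(B)>t/2$. So the probability of an error on $z$ is at most
$$
K'\,\mathbb E(e-\delta)^++\frac2t\,\mathbb E\bigl((e-\delta)^+\mathbf 1_{\mu(B)>t/2}\bigr)+\mathbb P\bigl(\mu(T)-\mu(B)>t/2\bigr).
$$
Apply (3) given $B$, Markov's inequality, and (6), and sum over the test observations. This gives
$$
\mathbb P(\text{the BP errs})\le K'\epsilon+\frac{4\epsilon m}{t^2}+\frac{4m}{Rt^2}. \tag{9}
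$$

*Passing to a common bag.* Let $W$ be $T$ together with all $k$ test observations, and let $W_j:=W-z_{N+j}$. Write $u_j:=u(T,x_{N+j})$ and $u_j':=u(W_j,x_{N+j})$. Let $G$ be the event that the $2k+1$ differences
$$
\mu(T)-\mu(W),\qquad D(T,x_{N+j})-D(W_j,x_{N+j}),\qquad\mu(W_j)-\mu(W)\qquad(j=1,\dots,k)
$$
all have absolute value at most $t$. On $G$ we have $|u_j-u_j'|\le3t$ for all $j$.

To bound $\mathbb P(G^c)$, let $T_s$ be the bag of the first $s$ observations and $x$ the object of a later one. Define
$$
\Phi(s):=\mathbb E\mu(T_s)^2+k\,\mathbb ED(T_s,x)^2.
$$
A draw from a random sub-bag is a draw from the bag itself. Hence $\mu(T_s)$ and $D(T_s,x)$ are reverse martingales in $s$. Their second moments do not increase with $s$, and their mean squared increments are differences of second moments. Since $|W|=N_{i+1}$ and $N_i\le|W_j|\le N_{i+1}$, for fixed $i$ we get
$$
\mathbb E\bigl(\mu(T)-\mu(W)\bigr)^2+\sum_j\mathbb E\bigl(D(T,x_{N+j})-D(W_j,x_{N+j})\bigr)^2\le\Phi(N_i)-\Phi(N_{i+1}).
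$$
By (7), $\Phi(N_{R+1})\le2m$. The right-hand side telescopes, so its average over $i$ is at most $2m/R$. By (6), $\sum_j\mathbb E(\mu(W_j)-\mu(W))^2\le m/R$. Therefore
$$
\mathbb P(G^c)\le\frac{3m}{Rt^2}. \tag{10}
$$

*Abstentions.* Condition on $i$ and $W$, and write $\mu:=\mu(W)$. Let $F$ be the event that $\Gamma$ is multiple in a draw from $W$, and let $f_h:=\mathbb P(F\mid h\in S)$. The actual test indices form a uniformly random $k$-subset of the indices of $W$, as $S$ does. The $u_j'$ are the values of $f$ at these indices. We bound the conditional probability $P$ that $G$ occurs and the BP abstains on some object.

1. Suppose $\mu\le2t$. On $G$, the $j$th abstention probability is at most $K'(u_j'-2\sqrt t)^+$. For the first rule this follows from $u_j\le u_j'+3t$. The second rule can abstain only if $u_j'>1-4t$, and then the bound exceeds 1. Now use (3) with $\mu$ in place of $\epsilon$ (the case $\mu=0$ is trivial). The corresponding $\delta$ is at most $\sqrt{2\mu}\le2\sqrt t$, so $P\le K'\mu$.

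2. Suppose $2t<\mu\le1-t^{1/3}$. On $G$ the second rule is used, so an abstention requires a test index in $I:=\{h\mid f_h>1-4t\}$. The first inequality in (5) gives $k|I|/|W|\le\mu/(t^{1/3}-4t)^2$. Hence
$$
P\le\mathbb P(S\cap I\ne\emptyset)\le\mathbb P(F)+\mathbb E\bigl(\mathbf 1_{F^c}|S\cap I|\bigr)
\le\mu+4t\,\frac{k|I|}{|W|}\le\mu\Bigl(1+\frac{4t}{(t^{1/3}-4t)^2}\Bigr).
$$

3. Suppose $\mu>1-t^{1/3}$. Then $P\le1\le\mu/(1-t^{1/3})$.

In every case $P\le(1+O(t^{1/3}))\mu$, with an absolute constant. Taking expectations and adding (10), the BP is multiple with probability at most
$$
\Bigl(1+O(t^{1/3})+\frac3{Rt^2}\Bigr)m.
$$
In this bound and in (9), choose first $t$ small, then $R$ large, and then $\Lambda$ large. □

**Corollary 3.** *Consider the online mode with batches of length $k$ and exchangeable data. Let $\Gamma$ be any TCP at level $\epsilon\le1/\Lambda$. There is a BP whose cumulative numbers of multiple predictions and of errors satisfy, for all $\tau$,*
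$$
\mathbb E\,\mathrm{Mult}_\tau(\mathrm{BP})\le(1+\eta)\,\mathbb E\,\mathrm{Mult}_\tau(\Gamma)+\Lambda,\qquad
\mathbb E\,\mathrm{Err}_\tau(\mathrm{BP})\le(1+\eta)\epsilon\tau+\eta\,\mathbb E\,\mathrm{Mult}_\tau(\Gamma).
$$

*Proof.* Output $\mathbf Y^k$ at the first $\Lambda$ trials. At each later trial, apply Theorem 4 to the prediction map that $\Gamma$ uses $\Lambda$ trials earlier. □

## 6 Computational Efficiency

Let $\mathbf Y$ be finite. A *query* asks whether one given label sequence belongs to one region of $\Gamma$. For a TCP this means computing one p-value. Listing a region takes $|\mathbf Y|^k$ queries.

The exact value of $a$ is an average over very many draws, but it can be estimated. Let $\hat a(T,(x,\upsilon))$ be the fraction of $R$ independent draws around $x$ in which $\upsilon$ lies in the section. The same draws are used for all $\upsilon$. Computing $\hat a$ for the whole test sequence takes $k|\mathbf Y|R$ queries, and $R$ need only be logarithmic in $k$.

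**Theorem 5.** *In the setting of Theorem 1, let $\eta\in(0,1]$, $c':=(1+\eta)c$, and*
$$
R\ge\frac{32c^2}{\eta^2}\ln\frac{2ck}{\eta\epsilon}.
$$
*The sets $\{\upsilon\mid c'\hat a(T,(x,\upsilon))>U\}$ form a BP at level $(1+\eta)\epsilon^*$ that satisfies (4) with $c'$ in place of $c$.*

*Proof.* A label is included with probability at most $c'\,\mathbb E\hat a=c'a$, which gives (4). It is omitted with probability $\mathbb E(1-c'\hat a)^+$. We use Hoeffding's inequality [6], by which $\hat a$ deviates from $a$ by $d$ or more in a given direction with probability at most $\exp(-2Rd^2)$.

Suppose $a\ge1/(2c')$. Then $c'\hat a\ge ca$ unless $a-\hat a>\eta a/(1+\eta)\ge\eta/(8c)$. So
$$
\mathbb E(1-c'\hat a)^+\le(1-ca)^++\exp\bigl(-R\eta^2/(32c^2)\bigr).
$$
Suppose $a<1/(2c')$. Then
$$
\mathbb E(1-c'\hat a)^+=1-c'a+\mathbb E(c'\hat a-1)^+\le1-ca+2c\exp\bigl(-R/(8c^2)\bigr).
$$
In both cases the extra term is at most $\eta\epsilon/k\le\eta\alpha$. Now apply (2). □

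**Remark.** Multiple predictions can be controlled with as few queries. Let $N\ge l+2k+1$ and $\delta+\eta<\theta<(1-\eta)/2$, and output $\{\upsilon\mid\hat a>1-\theta\}$. A label with $e\le\theta-\eta$ is omitted with probability at most $\exp(-2R\eta^2)$. The same bound holds for the probability that an object with $u\le1-2\theta-\eta$ receives two labels. By (3) and (8), the level of this BP and its probability of being multiple are at most
$$
\frac\epsilon{\theta-\eta-\delta}+k\exp(-2R\eta^2)\qquad\text{and}\qquad\frac{3m}{(1-2\theta-\eta)^2}+k\exp(-2R\eta^2),
$$
respectively.

## 7 Comparisons

The universality theorems of Nouretdinov et al. [11], Vovk ([17], Theorem 3), and Tibshirani et al. [15] replace a valid predictor by a permutation test for the same test sequence. Theorem 1 replaces a test sequence of length $k$ by test sequences of length 1. The theoretical comparisons between BPs and TCPs in [17] concern rankmax predictors with the same nonconformity measure. Angelopoulos et al. ([1], Section 10.2) study the family-wise error of split conformal sets with a fixed score. We are not aware of an earlier bound on the loss of BPs to arbitrary valid transductive predictors.

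Hoff [7], Koning and van Meer [9], and Tibshirani et al. [15] identify optimal conformal scores for a given distribution or prior. Here a single BP competes with $\Gamma$ under all exchangeable distributions at once, and so inherits whatever $\Gamma$ is able to learn. The asymptotic optimality of Bonferroni's test against very sparse Gaussian alternatives (see [4]) is a parametric relative of Lemma 2.

Lee et al. [10] develop inference for functions of a batch. Gazin et al. [5] improve on Bonferroni regions using the Simes test and other combinations. Behboodi et al. [2] bound the size of joint regions in terms of conditional entropy and find Bonferroni regions much larger than necessary. These findings agree with the remark in Section 4. Theorem 1 shows where such gains must come from. Beyond the factor $c_k(\epsilon)$ and the value of $k-1$ observations, a joint method can gain only by excluding combinations of labels that are individually plausible.

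The results also bear on what [17] calls informational transduction, meaning the use of the other test objects. For point classification, Tolstikhin and Lopez-Paz [16] show that it does not significantly improve minimax rates. For simultaneous prediction sets, Theorem 2(c) shows that it can help by an unbounded factor. Theorem 1 shows that $k-1$ more labelled observations always compensate for it, up to the factor $c_k(\epsilon)$.

Several ingredients are borrowed. Placing one unsolved instance among solved ones is the standard device in direct product theorems [3, 8]. Randomizing a fractional prediction set is discussed in [9]. The second inequality in (5) is a form of the stability of bagging proved by Soloff et al. [14].

## 8 Conclusion

The recommendation of [17] is justified for test sequences of every length if efficiency is judged by the sets for individual labels or, at small significance levels, by multiple predictions. In the first case the worst possible loss is exactly $c_k(\epsilon)$. If efficiency is judged by the number of label sequences, the recommendation can fail exponentially, and Corollary 2 bounds the extent of the failure.

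These conclusions require exchangeability of individual observations. They do not cover dependence within a batch, such as digits written by the same person. The constants in Theorems 3 and 4 have not been optimized. The exact trade-off between the guaranteed level, the number of multiple predictions, and the number of extra observations remains open.

## A The Constant $c_k(\epsilon)$

This appendix proves Lemma 1.

*Part (a).* The numbers $\mathbb P(J_p\ge s)-\epsilon$ do not increase with $s$, and their partial sums are $\mathbb E\min(J_p,s)-s\epsilon$. This gives the first equality. Every admissible $g$ satisfies
$$
\mathbb E(gJ_p)\ge\mathbb E\bigl(g\min(J_p,s)\bigr)\ge\mathbb E\min(J_p,s)-s\epsilon.
$$
The indicator $g$ in the statement has $\mathbb P(g=1,J_p\ge s)=(\mathbb P(J_p\ge s)-\epsilon)^+$ for all $s\ge1$. Summing over $s$ gives $\mathbb E(gJ_p)=H(p)$.

For the other parts we need two monotonicity properties.

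First, $H(p)/p$ is nondecreasing. Indeed, let $p'<p$, take the minimizer $g$ for $p$, and keep each of the $J_p$ successes independently with probability $p'/p$. The number kept is distributed as $J_{p'}$, so (a) gives $H(p')\le(p'/p)H(p)$.

Second, let $h(p):=1-(1-p)^k-\epsilon$, so that $h\le H$. This function is concave and increasing, and $h(\alpha)=0$. Hence $k(p-\alpha)/h(p)$ is nondecreasing on $(\alpha,1]$.

*Part (b).* The second property gives $c\le k(1-\alpha)/(1-\epsilon)<\infty$. Taking $p=1$ in (1) gives $c\ge(1-\alpha)^{1-k}$, and so
$$
\epsilon^*/c\le k\alpha(1-\alpha)^{k-1}=\mathbb P(J_\alpha=1)\le\mathbb P(J_\alpha\ge1)=\epsilon.
$$

The bound on $\delta$ is trivial for $\epsilon\ge1/2$. Otherwise put $\lambda_0:=\sqrt{2\epsilon}$ and $p_0:=\lambda_0/k$. By inclusion–exclusion,
$$
h(p_0)\ge\lambda_0-\lambda_0^2/2-\epsilon=\lambda_0-2\epsilon>0.
$$
For $\alpha<p\le p_0$, the second property and $k\alpha\ge\epsilon$ give
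$$
\frac{k(p-\alpha)}{H(p)}\le\frac{\lambda_0-\epsilon}{\lambda_0-2\epsilon}. \tag{11}
$$
For $p\ge p_0$, the first property bounds the same ratio by $\lambda_0/(\lambda_0-2\epsilon)$. Both bounds are at most $1/(1-\sqrt{2\epsilon})$.

*Part (c).* Let $\epsilon$ be small and write $\lambda:=kp$. All implied constants are absolute. For $\lambda\le\lambda_0$, the bound (11) equals $1+\sqrt{\epsilon/2}+O(\epsilon)$.

Since $(J_p-2)^+\le\binom{J_p}3$, part (a) with $s=2$ gives $H(p)\ge\lambda-\lambda^3/6-2\epsilon$. For $\lambda_0\le\lambda\le\epsilon^{1/3}$ the ratio in (1) is therefore at most
$$
\frac{\lambda-\epsilon}{\lambda-\lambda^3/6-2\epsilon}=1+\frac\epsilon\lambda+O(\epsilon^{2/3})\le1+\sqrt{\epsilon/2}+O(\epsilon^{2/3}).
$$
For $\lambda\ge\epsilon^{1/3}$, the first property bounds it by $\epsilon^{1/3}/H(\epsilon^{1/3}/k)\le1+O(\epsilon^{2/3})$.

For the lower bound take $p=p_0$. Then $\mathbb P(J_p\ge2)\le\lambda_0^2/2=\epsilon$, so $H(p_0)=h(p_0)$. As $k\to\infty$, the ratio in (1) tends to
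$$
\frac{\lambda_0+\ln(1-\epsilon)}{1-\exp(-\lambda_0)-\epsilon}=1+\sqrt{\epsilon/2}+O(\epsilon). \qquad\square
$$
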